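# Beyond Concavity: An Exact Condition for the Convergence of No-Regret Dynamics in Information Retrieval Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When publishers compete for exposure by minimizing regret, the ranking function determines whether their content stabilizes. Madmon et al. (2025) showed that proportional ranking with a concave activation function makes the time average of play converge to a Nash equilibrium, and left non-concave activations open. For every continuous bi-convex semi-metric and every activation with negative derivative, we give a necessary and sufficient condition for the convergence of all no-regret dynamics in all induced games. The condition allows the games to be non-concave. It also yields a stronger guarantee: the total gain available from deviating from the profiles actually played is at most a constant times the total regret. Under the normalized squared Euclidean distance, softmax ranking guarantees convergence exactly when its inverse temperature is at most 2, whereas it guarantees concavity only up to 1/2. Below the threshold, following the leader gives logarithmic regret and last-iterate convergence.

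## 1 Introduction

A search engine influences the corpus that it ranks. Publishers revise their documents to attract users, and each revision changes the incentives of their competitors. A platform that wants a predictable corpus must therefore choose a ranking function under which this process settles at a *Nash equilibrium*.

Madmon et al. (2025) studied this problem for publishers who minimize *regret*. In their model, a document receives exposure in proportion to an *activation function* of its distance from the information need. Their main theorem states that the activation is concave if and only if all induced games are concave, if and only if all induced games are socially concave. The last property implies that no-regret dynamics converge on average.

That theorem characterizes a sufficient condition for convergence, and leaves open when convergence itself holds. It also lets the distance function vary, although a platform knows which distance it uses. In particular, it gives no guarantee for softmax ranking, a case that its authors raise as an open question.

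**Our contribution.** We characterize convergence itself, separately for each semi-metric $d$. The criterion, which we call *$d$-unimodality*, requires that a lone publisher facing a weighted set of information needs has no suboptimal stationary point. Under this condition, every no-regret dynamics converges on average and spends almost all rounds near equilibrium. Without it, some no-regret dynamics fails in each of these senses. Letting $d$ vary, we obtain the converse of the convergence guarantee of Madmon et al. (2025).

We then make the criterion explicit for the squared Euclidean distance. There the concavity requirement $g''\le0$ can be relaxed to $g''\le 2|g'|$, and the constant 2 is optimal in every dimension. We obtain exact thresholds for softmax and inverse-power ranking, and a deterministic no-regret algorithm for softmax ranking below its threshold.

### 1.1 Related work

Publishers' games with initial documents were introduced by Madmon et al. (2023), who found softmax ranking to be stable in simulations of better-response dynamics. Dekel et al. (2026) study a generative extension, and show that better-response dynamics can fail to converge at large inverse temperatures. In a related model, Yao et al. (2024) prove that softmax matching has a unique pure equilibrium when relevance is sufficiently smooth and concave. Logit competition also has a long history in location and voting theory (de Palma et al., 1985). Our explicit unstable softmax instance uses the second-order test at the mean that underlies the mean voter theorem of Schofield (2007).

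Even-Dar et al. (2009) proved convergence on average in socially concave games, and Hart and Mas-Colell (2015) linked strict social concavity to the uniqueness of coarse correlated equilibrium. For concave activations and strictly convex distances, the qualitative convergence of actual play should therefore be credited to their arguments. Sandomirskiy and Wincelberg (2026) characterize finite games with a unique coarse correlated equilibrium, with applications to two-player contests. In the pure case their certificate is a weighted sum of gains from deviating to one fixed profile. We use a certificate of this kind, determine which ranking functions always admit it, and show that it bounds the gain from every deviation.

Our necessity proof borrows two ideas: the logarithmic objective of mixture likelihoods (Lindsay, 1983), and the use of a fixed point to exploit uniqueness of optimizers, as in the work of Vlasov (1961) on Chebyshev sets. Viewing stationary points as weighted means is the idea behind mean shift (Fukunaga and Hostetler, 1975). Our regret analysis is the standard stability argument for following the leader (Kalai and Vempala, 2005; Hazan et al., 2007). For general non-concave problems, Suggala and Netrapalli (2020) obtain $O(\sqrt T)$ expected regret using randomization and a global optimization oracle.

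## 2 Preliminaries

**Game theory.** We consider $n\ge2$ players with a common compact convex action set $D$ and continuous utilities $u_i:D^n\to\mathbb R$. The *gap* of a profile $x$ is
$$\mathrm{Gap}(x):=\sum_{i=1}^n\Big(\max_{y\in D}u_i(y,x_{-i})-u_i(x)\Big).$$
This function is continuous and nonnegative. Its zeros are the Nash equilibria (NE), which are pure unless stated otherwise.

**No-regret dynamics.** For a sequence of profiles $(x^{(t)})_{t\ge1}$, let
$$\mathrm{Reg}_i^T:=\max_{y\in D}\sum_{t=1}^T u_i(y,x^{(t)}_{-i})-\sum_{t=1}^Tu_i(x^{(t)}).$$
The sequence is a *no-regret dynamics* if $\limsup_T \mathrm{Reg}_i^T/T\le0$ for every $i$. We make no assumption about the feedback that generated it. The sequence

- *converges on average* if $\mathrm{Gap}\big(\frac1T\sum_{t\le T}x^{(t)}\big)\to0$;
- *converges in play* if $\frac1T\sum_{t\le T}\mathrm{Gap}(x^{(t)})\to0$.

**Concave and symmetric games.** A game is *concave* if each $u_i$ is concave in $x_i$. It is *socially concave* if some positively weighted sum of the utilities is concave and each $u_i$ is convex in $x_{-i}$. Socially concave games are concave (Even-Dar et al., 2009). A game is *symmetric* if permuting the actions permutes the utilities accordingly, and a *symmetric NE* has the form $(y,\dots,y)$.

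**Theorem 1** (Becker and Damianov, 2006). *A symmetric game with a compact metric action set and continuous utilities has a mixed equilibrium in which all players use the same Borel probability measure.*

## 3 The model

We use the model of Madmon et al. (2025). Documents and information needs lie in $D=[0,1]^k$. A *semi-metric* is a symmetric function $d:D\times D\to[0,1]$ that vanishes exactly on the diagonal. Throughout, $d$ is continuous and bi-convex, meaning convex in each argument. It need not be differentiable. The main example is
$$d_2(a,b):=\tfrac1k\|a-b\|_2^2 .$$

An *activation* is a twice differentiable, strictly decreasing function $g:[0,1]\to(0,\infty)$. Write $K(y,q):=g(d(y,q))$ and $\kappa:=g(0)/g(1)$.

A *game induced by $(g,d)$* is specified by a number $n\ge2$ of publishers, a demand distribution $P$ on $D$, initial documents $z_i\in D$, and integrity parameters $\lambda_i>0$. The utilities are
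$$u_i(x):=\mathbb E_{q\sim P}\left[\frac{K(x_i,q)}{\sum_jK(x_j,q)}\right]-\lambda_i\,d(x_i,z_i).$$
By a *symmetric induced game* we mean one in which $z_i$ and $\lambda_i$ do not depend on $i$.

Our criterion concerns a problem with no competitors.

**Definition 1.** A **single-publisher objective** is a function
$$F(y)=\int K(y,q)\,d\nu(q)-\lambda\, d(y,z),$$
where $\nu$ is a finite nonnegative Borel measure on $D$, $\lambda>0$ and $z\in D$. A document $x$ is **stationary** for $F$ if it minimizes over $D$ the convex function
$$L_x(y):=\int |g'(d(x,q))|\,d(y,q)\,d\nu(q)+\lambda\,d(y,z).$$

If $d$ is continuously differentiable, then $\nabla L_x(x)=-\nabla F(x)$. Stationarity is then the usual first-order condition: $\langle\nabla F(x),y-x\rangle\le0$ for all $y\in D$.

**Definition 2.** An activation $g$ is **$d$-unimodal** if every stationary point of every single-publisher objective maximizes that objective over $D$.

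A concave activation is $d$-unimodal for every $d$, since the tangent inequality gives $F(y)-F(x)\le L_x(x)-L_x(y)$.

## 4 Main result

We can now characterize the activations that guarantee convergence under a given semi-metric.

**Theorem 2.** *Fix a dimension $k$, a semi-metric $d$, and an activation $g$ with $g'<0$ on $[0,1]$. The following are equivalent.*

*I. The activation $g$ is $d$-unimodal.*

*II. In every game induced by $(g,d)$, every sequence of profiles satisfies, for every $T$,*
$$\sum_{t=1}^T\mathrm{Gap}(x^{(t)})\le (n-1)\,\kappa\sum_{i=1}^n\mathrm{Reg}_i^T .$$

*III. In every induced game, every no-regret dynamics converges in play.*

*IV. In every induced game, every no-regret dynamics converges on average.*

*V. Every symmetric induced game has a symmetric NE.*

*Moreover, under I the equilibria of each induced game form a nonempty product of compact convex sets, and the NE is unique if $d$ is strictly bi-convex. The assumption $g'<0$ is needed only to deduce I from the other conditions.*

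The proof appears in Appendix B.1. For sufficiency, we linearize each exposure share in the publisher's own score $K(x_i,q)$, which produces a single-publisher objective. We find a profile at which all these objectives are stationary, and hence maximized. We then show that the total gain from deviating to this one profile is comparable to the gap. For necessity, a symmetric mixed equilibrium generates a no-regret dynamics, whose convergence forces a symmetric pure equilibrium. We let the number of publishers grow, and use a fixed point to choose a demand distribution that makes a prescribed stationary point a limiting equilibrium.

The left side of II is the total regret against a benchmark that may change in every round. The constant does not depend on the dimension, the demand, or the integrity parameters.

When the semi-metric is allowed to vary, the criterion reduces to concavity. Convergence can thus be added to the three equivalent conditions of Madmon et al. (2025). The proof is in Appendix B.2.

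**Corollary 1.** *Let $g$ be any activation, and choose any one of conditions I–V. That condition holds for every $k$ and $d$ if and only if $g$ is concave.*

**Equilibrium strategy learning.** Madmon et al. (2025) identify the lack of a suitable no-regret algorithm as an obstacle to studying non-concave activations. We show that first-order optimization suffices for a large class of them.

Say that publisher $i$ *follows the stationary leader* if she starts anywhere and, in round $t+1$, plays a document satisfying the first-order condition for maximizing
$$U_{i,t}(y):=\sum_{\tau\le t}u_i(y,x_{-i}^{(\tau)})$$
over $D$.

**Proposition 1.** *Let $d=d_2$, and suppose $g''\le\beta|g'|$ for some $\beta\in(0,2)$. In an induced game, put $\alpha:=(2-\beta)\min_i\lambda_i/(4k)$, and let each $u_i$ be $\Lambda$-Lipschitz in $x_i$. Against arbitrary opponents, a publisher who follows the stationary leader has*
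$$\mathrm{Reg}_i^T\le \frac{\Lambda^2}{\alpha}(1+\ln T).$$
*If all publishers do so, then the last iterate converges to the unique NE $e$, with*
$$\|x^{(T+1)}-e\|_2^2\le\frac{n\Lambda^2(1+\ln T)}{\alpha^2T}.$$

The proof is in Appendix B.3.

## 5 Comparison of ranking functions

In this section $d=d_2$, the semi-metric used in the experiments of Madmon et al. (2025). Unimodality can then be tested through scalar inequalities.

**Theorem 3.** *Every activation with $g''\le2|g'|$ is $d_2$-unimodal. More generally, suppose $g''$ is continuous and $g'<0$, and define*
$$f(t):=\frac{2t\max\{g''(t),0\}}{|g'(t)|}.$$
*In every dimension, $d_2$-unimodality implies*
$$s'f(s^2)+s\,f(s'^2)\le s+s'\qquad\text{for all } s,s'>0 \text{ with } s+s'\le1. \tag{1}$$
*Conversely, (1) implies $d_2$-unimodality if $k=1$, if $f$ is convex, or if $f$ is concave.*

The proof is in Appendix B.4. For concave $f$, condition (1) is equivalent to $f\le1$ on $[0,\frac14]$. Necessity follows by taking $s=s'$. For sufficiency, Jensen's inequality bounds the left side of (1) by $(s+s')f(ss')$.

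The activations $e^{-\beta t}$ and $(c+t)^{-\gamma}$ have $f(t)=2\beta t$ and $f(t)=2(\gamma+1)t/(c+t)$, respectively. Both functions are concave and increasing, which gives the following thresholds.

**Corollary 2.** *In every dimension, conditions I–V hold for*

- ***the softmax family*** *$g(t)=e^{-\beta t}$, $\beta>0$, if and only if $\beta\le2$;*
- ***the inverse-power family*** *$g(t)=(c+t)^{-\gamma}$, $c,\gamma>0$, if and only if $\gamma\le2c-\frac12$.*

Every activation in these two families is strictly convex.

**The effect of the inverse temperature $\beta$.** For $\beta\le\frac12$, the softmax score $K(\cdot,q)$ is concave, so the social concavity argument of Madmon et al. (2025) still applies. The next proposition, proved in Appendix B.5, shows that it cannot cover any larger $\beta$. It also gives explicit failures above 2.

**Proposition 2.** *Consider softmax ranking in any dimension.*

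*(a) For every $\beta>\frac12$, some induced game is not concave.*

*(b) Let the demand be uniform on two opposite corners of $D$, let all initial documents be the center, and let $\lambda_i=\lambda$. If*
$$\frac{n-1}{n^2}\left(\frac{n-2}{n}\beta^2-2\beta\right)>2\lambda,$$
*then some no-regret dynamics converges neither on average nor in play.*

Thus $n\ge3$ publishers suffice for failure once $\beta>2n/(n-2)$. The inequality also holds for $n=3$, $\beta=10$ and $\lambda=\frac12$, the parameter values of the softmax experiment of Madmon et al. (2025).

**Users' welfare.** The new activations can serve users better than every concave one. Consider a symmetric game with one information need $q$ and initial document $z$, where $0<d_2(z,q)\le\frac12$. Under I the unique NE is symmetric. By the first-order condition, its document is $y=z+\theta(q-z)$, where
$$\frac{\theta}{1-\theta}=\frac{n-1}{n^2\lambda}\cdot\frac{|g'(t)|}{g(t)},\qquad t=d_2(y,q)\le\tfrac12 .$$
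A concave activation satisfies $0<g(1)\le g(t)-|g'(t)|(1-t)$, so $|g'(t)|/g(t)<2$. For softmax with $\beta=2$ this ratio equals 2. Hence it gives strictly higher equilibrium relevance $1-d_2(y,q)$ in these games.

## 6 Discussion

For proportional ranking, the convergence of all no-regret dynamics is determined by a property of a single publisher's optimization problem. Concavity of the activation is the right requirement when the semi-metric is unrestricted. A designer who knows the semi-metric can have more choices, including ones that induce non-concave games, while still guaranteeing that the published corpus is near equilibrium in almost all rounds. Appendix A describes what remains open.

## A Limitations

Our characterization ranges over all numbers of publishers. For fixed $n\ge3$, we only place the softmax threshold between $2$ and $2n/(n-2)$. When unimodality fails, we exhibit a non-convergent dynamics, but other dynamics may converge and asymmetric equilibria may exist. Convergence in play permits a vanishing fraction of exceptional rounds. This is unavoidable, since altering $o(T)$ rounds preserves the no-regret property. We do not claim that the factor $(n-1)\kappa$ is optimal. Finally, Proposition 1 requires each publisher to know her past utility functions, which is more than gradient feedback at the played profile.

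## B Proofs

### B.1 Proof of Theorem 2

The proof rests on three lemmas.

**Lemma 1.** *Let $g$ be $d$-unimodal. Every induced game has a profile $e$ such that*
$$\Gamma(x):=\sum_i\big(u_i(e_i,x_{-i})-u_i(x)\big)$$
*satisfies $0\le\Gamma\le\mathrm{Gap}\le(n-1)\kappa\,\Gamma$. The set of equilibria is $\prod_iE_i$, where*
$$E_i:=\{y:\ d(y,z_i)=d(e_i,z_i),\ \ d(y,q)=d(e_i,q)\text{ for $P$-almost all }q\},$$
*and each $E_i$ is compact and convex.*

*Proof.* **Step 1: choosing $e$.** For a profile $x$, write $w_i=K(x_i,q)$ and $W_i=\sum_{j\ne i}w_j$, suppressing the dependence on $q$. Consider the correspondence
$$x\mapsto\prod_i\operatorname*{argmin}_{y\in D}\left\{\mathbb E\left[\frac{W_i\,|g'(d(x_i,q))|}{(w_i+W_i)^2}\,d(y,q)\right]+\lambda_id(y,z_i)\right\}.$$
The minimized functions are jointly continuous in $(x,y)$ and convex in $y$. Kakutani's theorem gives a fixed point $e$. Put
$$a_i=K(e_i,q),\qquad S=\sum_ja_j,\qquad B_i=S-a_i,\qquad \pi_i=B_i/S^2>0 .$$
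Then $e_i$ is stationary for the single-publisher objective
$$F_i(y):=\mathbb E[\pi_iK(y,q)]-\lambda_id(y,z_i).$$
By unimodality, $e_i$ maximizes $F_i$.

**Step 2: an identity for $\Gamma$.** Since $a_i+W_i=S+(W_i-B_i)$,
$$\frac{a_i}{a_i+W_i}=\frac{a_i}S-\frac{a_i(W_i-B_i)}{S^2}+R_i,\qquad R_i:=\frac{a_i(W_i-B_i)^2}{S^2(a_i+W_i)} .$$
Sum over $i$, using $\sum_ia_i(W_i-B_i)=\sum_jB_j(w_j-a_j)$. Since the exposure shares at $x$ sum to one,
$$\Gamma(x)=\sum_i\big(F_i(e_i)-F_i(x_i)\big)+\sum_i\mathbb E R_i. \tag{2}$$
All terms on the right are nonnegative. The bound $\Gamma\le\mathrm{Gap}$ holds by definition.

**Step 3: arbitrary deviations.** Fix $i$ and $y\in D$. Put $v=K(y,q)$, and drop the index from $a_i,B_i,W_i,\pi_i,R_i$. The inequality $F_i(y)\le F_i(e_i)$ gives
$$u_i(y,x_{-i})-u_i(e_i,x_{-i})\le\mathbb E\left[\frac v{v+W}-\frac a{a+W}-\pi(v-a)\right].$$
We have $\frac W{v+W}+\pi(v+W)\ge2\sqrt{\pi W}$. With $m:=\sqrt{WB}$, the integrand is therefore at most
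$$\begin{aligned}
\frac W{a+W}+\pi(a+W)-2\sqrt{\pi W}
&=(a+W)\left(\frac{\sqrt W}{a+W}-\frac{\sqrt B}{a+B}\right)^2\\
&=\frac{(\sqrt W-\sqrt B)^2(a-m)^2}{S^2(a+W)}\\
&=R\,\frac{(a-m)^2}{a(\sqrt W+\sqrt B)^2}\ \le\ R\,\frac{(a-m)^2}{4am}.
\end{aligned}$$
Let $\rho=(n-1)\kappa$. Since $m/a\in[1/\rho,\rho]$, the last fraction is at most $(\rho-1)^2/(4\rho)\le\rho-1$. Maximizing over $y$, summing over $i$ and using (2), we get
$$\mathrm{Gap}(x)\le\Gamma(x)+(\rho-1)\sum_i\mathbb ER_i\le\rho\,\Gamma(x).$$

**Step 4: the equilibria.** A profile $x$ is now an NE exactly when $\Gamma(x)=0$. By (2), this means that for all $i$, $F_i(x_i)=F_i(e_i)$ and $W_i=B_i$ almost surely. Summing the latter equations gives $\sum_jw_j=S$, so they are equivalent to $w_i=a_i$ almost surely for all $i$. Given this, $F_i(x_i)=F_i(e_i)$ means $d(x_i,z_i)=d(e_i,z_i)$. The equilibrium set is thus $\prod_iE_i$, and it is compact by continuity.

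Replacing the equalities defining $E_i$ by "$\le$" does not change the set, because any additional point would have a larger value of $F_i$ than $e_i$. Hence $E_i$ is convex. ∎

**Lemma 2.** *A symmetric induced game with no symmetric NE has a no-regret dynamics that converges neither on average nor in play.*

*Proof.* Let $\sigma$ be the common mixed strategy given by Theorem 1. Choose a sequence of profiles whose empirical distributions converge weakly to $\sigma^{\otimes n}$. Almost every sequence of independent samples has this property.

The functions $y\mapsto\frac1T\sum_{t\le T}u_i(y,x_{-i}^{(t)})$ are equicontinuous and converge pointwise, so they converge uniformly. Since $\sigma^{\otimes n}$ is a mixed equilibrium, $\mathrm{Reg}_i^T/T\to0$.

The average profile tends to $(\bar\sigma,\dots,\bar\sigma)$, where $\bar\sigma$ is the mean of $\sigma$. This profile has positive gap by assumption. The average gap tends to $\int\mathrm{Gap}\,d\sigma^{\otimes n}$. This integral is positive, because the support of $\sigma^{\otimes n}$ contains a symmetric profile, where the continuous function $\mathrm{Gap}$ is positive. ∎

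**Lemma 3.** *Let $x$ be stationary for the objective $F$ with data $(\nu,\lambda,z)$, and suppose $g'(d(x,q))<0$ for all $q\in Q:=\operatorname{supp}\nu$. If every symmetric induced game with initial document $z$ and demand supported on $Q$ has a symmetric NE, then $x$ maximizes $F$.*

*Proof.* The claim is immediate if $\nu=0$. Otherwise, rescale $F$ so that $\lambda=1$.

**Step 1: many publishers.** Let $p$ be a positive continuous function on $Q$, and put $Z=\int p\,d\nu$. The symmetric game with $n$ publishers, demand $p\nu/Z$, initial document $z$ and integrity parameter $1/(nZ)$ has an NE $(y_n,\dots,y_n)$. Multiplying its equilibrium inequality by $nZ$ gives, for all $y\in D$,
$$\int p(q)\left(\frac{nK(y,q)}{K(y,q)+(n-1)K(y_n,q)}-1\right)d\nu\le d(y,z)-d(y_n,z).$$
Let $y_p$ be a limit point of $(y_n)$. Since $g(1)\le K\le g(0)$, bounded convergence yields
$$\int p(q)\left(\frac{K(y,q)}{K(y_p,q)}-1\right)d\nu\le d(y,z)-d(y_p,z)\qquad\text{for all }y\in D. \tag{3}$$

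**Step 2: a logarithmic objective.** Define
$$\Phi_p(y):=\int p(q)\ln K(y,q)\,d\nu-d(y,z),\qquad M(p):=\operatorname*{argmax}_D\Phi_p .$$
With $r(q)=K(y,q)/K(y_p,q)$, inequality (3) implies
$$\Phi_p(y)-\Phi_p(y_p)\le\int p\,(\ln r-r+1)\,d\nu\le0 .$$
Thus $y_p\in M(p)$. If $y\in M(p)$, then $r=1$ almost everywhere, and so on all of $Q$ by continuity. It follows that $d(y,q)=d(y_p,q)$ on $Q$, and then that $d(y,z)=d(y_p,z)$.

All members of $M(p)$ therefore have the same distances to the points of $Q\cup\{z\}$. In particular, each of them satisfies (3) in place of $y_p$. Since $\Phi_p$ decreases in these distances,
$$M(p)=\{y:\ d(y,q)\le d(y_p,q)\text{ for all }q\in Q\cup\{z\}\},$$
which is convex.

**Step 3: choosing the demand.** For $s,t\in[0,1]$, let
$$\ell(s,t):=\int_0^1\frac{|g'|}{g}\big(s+\theta(t-s)\big)\,d\theta,\qquad\text{so that}\qquad \ln g(s)-\ln g(t)=\ell(s,t)(t-s).$$
The function $\ell$ is continuous, and it is positive whenever $g'(s)<0$. Hence
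$$p_v(q):=\frac{|g'(d(x,q))|}{\ell\big(d(x,q),d(v,q)\big)}$$
is positive and jointly continuous in $(v,q)\in D\times Q$. The correspondence $v\mapsto M(p_v)$ has a closed graph and nonempty convex values. By Kakutani's theorem, some $v$ satisfies $v\in M(p_v)$.

For this $v$, the definition of $p_v$ and the stationarity of $x$ give
$$\begin{aligned}
\Phi_{p_v}(x)-\Phi_{p_v}(v)&=\int|g'(d(x,q))|\big(d(v,q)-d(x,q)\big)\,d\nu+d(v,z)-d(x,z)\\
&=L_x(v)-L_x(x)\ge0 .
\end{aligned}$$
So $x\in M(p_v)$ as well. By Step 2, $d(v,q)=d(x,q)$ on $Q$, which gives $p_v(q)=K(x,q)$. Inequality (3), with $p=p_v$ and $x$ in place of $y_p$, now reads
$$\int\big(K(y,q)-K(x,q)\big)\,d\nu\le d(y,z)-d(x,z).$$
This is $F(y)\le F(x)$. ∎

*Proof of Theorem 2.*

**I ⟹ II.** Apply Lemma 1 and the inequality $\sum_{t\le T}\Gamma(x^{(t)})\le\sum_i\mathrm{Reg}_i^T$.

**II ⟹ III.** Divide by $T$.

**I ⟹ IV.** The equilibrium set $E$ is nonempty, compact and convex by Lemma 1. By compactness, for each $\varepsilon>0$ there is $C_\varepsilon$ such that $\operatorname{dist}(x,E)\le\varepsilon+C_\varepsilon\mathrm{Gap}(x)$ for all $x$. Condition III, already deduced from I, gives $\frac1T\sum_{t\le T}\operatorname{dist}(x^{(t)},E)\to0$. Distance to $E$ is a convex function, so the average profile approaches $E$ and its gap tends to zero.

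**III ⟹ V and IV ⟹ V.** Both follow from Lemma 2.

**V ⟹ I.** This follows from Lemma 3, and is the only step that uses $g'<0$.

The structure of the equilibrium set is given by Lemma 1. If $d$ is strictly bi-convex, then $d(\cdot,z_i)$ can be constant on the convex set $E_i$ only if $E_i$ is a single point. ∎

### B.2 Proof of Corollary 1

A concave activation satisfies I for every $d$, and hence satisfies II–V.

Suppose $g$ is not concave, and choose $a\in(0,1)$ with $g''(a)>0$. Then $g'(a)<0$, since otherwise $a$ would be an interior maximizer of $g'$. As in Madmon et al. (2025), take $k=1$ and $d(y,q)=|y-q|$, with the information need at $0$ and the initial document at $1$.

For $\nu=\delta_0$ and $\lambda=|g'(a)|$, the function $L_a$ is constant, so $a$ is stationary for $F(y)=g(y)-\lambda(1-y)$. However, $F'(a)=0$ and $F''(a)>0$, so $a$ is not a maximizer and I fails. Lemma 3 applies because $g'(a)<0$, so V fails. Consequently II, III and IV fail too. ∎

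### B.3 Proof of Proposition 1

From now on $d=d_2$. For a single-publisher objective $F$ and $x\in D$, define
$$\Omega_x:=\lambda+\int|g'(d(x,q))|\,d\nu,\qquad \mu_x:=\frac{|g'(d(x,\cdot))|\,\nu+\lambda\delta_z}{\Omega_x}.$$
Let $m_x\in D$ be the mean of the probability measure $\mu_x$. Then $m_x$ is the unique minimizer of $L_x$, and
$$\nabla F(x)=\frac{2\Omega_x}{k}(m_x-x). \tag{4}$$
Hence $x$ is stationary exactly when $x=m_x$, or equivalently when $\nabla F(x)=0$. This includes boundary points.

**Lemma 4.** *Suppose $g''\le\beta|g'|$ with $\beta\in(0,2]$. If $x$ is stationary for $F$, then for every $y\in D$,*
$$F(x)-F(y)\ge\frac{\lambda(2-\beta)}4\,d(x,y).$$

*Proof.* The hypothesis says that $e^{\beta t}g'(t)$ is nonincreasing. Integration gives, for all $s,t\in[0,1]$,
$$g(t)-g(s)\le|g'(s)|\,\frac{e^{\beta(s-t)}-1}{\beta}.$$
For the cost term we use $s-t\le(e^{\beta(s-t)}-1)/\beta$. Together these give
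$$F(y)-F(x)\le\frac{\Omega_x}\beta\left(\int e^{\beta(d(x,q)-d(y,q))}\,d\mu_x(q)-1\right).$$
Put $\delta=d(x,y)$ and $Y(q)=\frac2k\langle q-x,y-x\rangle$, so that $d(x,q)-d(y,q)=Y(q)-\delta$. By stationarity, $Y$ has mean zero under $\mu_x$. Its range on $D$ has length $\frac2k\|y-x\|_1\le2\sqrt\delta$.

Hoeffding's lemma states that a mean-zero variable with range of length $h$ satisfies $\mathbb Ee^{\beta Y}\le e^{\beta^2h^2/8}$. Therefore
$$F(x)-F(y)\ge\frac{\Omega_x}{\beta}\left(1-e^{-\beta(1-\beta/2)\delta}\right).$$
The claim follows from $\Omega_x\ge\lambda$ and the inequality $1-e^{-b}\ge b/2$ for $b\in[0,1]$. ∎

*Proof of Proposition 1.* Write $x=x_i^{(t+1)}$ and $W^\tau(q)=\sum_{j\ne i}K(x_j^{(\tau)},q)$. Let $F$ be the objective with initial document $z_i$, cost coefficient $t\lambda_i$, and measure
$$d\nu=\sum_{\tau\le t}\frac{W^\tau(q)}{(K(x,q)+W^\tau(q))^2}\,dP .$$
Then $\nabla F(x)=\nabla U_{i,t}(x)$, so $x$ is stationary for $F$. The concavity of $w\mapsto w/(w+W^\tau)$ and Lemma 4 give
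$$U_{i,t}(x)-U_{i,t}(y)\ge F(x)-F(y)\ge t\alpha\|x-y\|_2^2\qquad\text{for all } y\in D. \tag{5}$$
In particular, $x_i^{(t+1)}$ maximizes $U_{i,t}$.

Let $\Delta_t=U_{i,t}(x_i^{(t+1)})-U_{i,t}(x_i^{(t)})$ and $h_t=\|x_i^{(t+1)}-x_i^{(t)}\|_2$. Since $x_i^{(t)}$ maximizes $U_{i,t-1}$, with $U_{i,0}=0$, we have
$$t\alpha h_t^2\le\Delta_t\le u_i(x_i^{(t+1)},x_{-i}^{(t)})-u_i(x^{(t)})\le\Lambda h_t .$$
Thus $\Delta_t\le\Lambda^2/(\alpha t)$. Telescoping gives $\mathrm{Reg}_i^T=\sum_{t\le T}\Delta_t$, which proves the regret bound.

By Lemma 4, $g$ is $d_2$-unimodal, so the profile $e$ of Lemma 1 is the unique NE. If all publishers follow the rule, apply (5) with $t=T$ and $y=e_i$, and sum over $i$:
$$T\alpha\|x^{(T+1)}-e\|_2^2\le\sum_i\mathrm{Reg}_i^T-\sum_{t\le T}\Gamma(x^{(t)})\le\sum_i\mathrm{Reg}_i^T .$$
The regret bound completes the proof. ∎

### B.4 Proof of Theorem 3

The first assertion is Lemma 4 with $\beta=2$. Write $\mathbf 1=(1,\dots,1)$.

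**Necessity of (1).** Suppose (1) fails at $(s,s')$. By symmetry we may assume $f(s^2)>0$. Set $q=0$, $x=s\mathbf1$ and $q'=(s+s')\mathbf1$, and let $\nu$ have mass $s'/|g'(s^2)|$ at $q$.

If $f(s'^2)=0$, take $z=q'$ and $\lambda=s$. Then $m_x=x$, and the second derivative of $\theta\mapsto F(\theta\mathbf1)$ at $s$ is
$$2\big(s'f(s^2)+sf(s'^2)-s-s'\big)>0 .$$
If $f(s'^2)>0$, instead add mass $s/|g'(s'^2)|$ at $q'$ and take $z=x$. Again $m_x=x$. The second derivative is the same expression minus $2\lambda$, which is positive for small $\lambda$. In both cases $x$ is an interior stationary point that is not a maximizer.

**Sufficiency, Step 1: a moment bound.** We claim that every probability measure $\mu$ on $D$ with mean $m$ satisfies
$$\int f(d(m,q))\,d\mu(q)\le1. \tag{6}$$

First let $k=1$. The case $m\in\{0,1\}$ is trivial, since $f(0)=0$. Otherwise put $A(s)=(f(s^2)-1)/s$. Condition (1) gives $A(s)\le-A(s')$ for $s\in(0,1-m]$ and $s'\in(0,m]$. With $c=\sup_{0<s\le1-m}A(s)$, it follows that $f(\xi^2)\le1+c\xi$ on $[-m,1-m]$. Substituting $\xi=q-m$ and integrating proves (6).

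If $f$ is convex, then $f(d(m,q))\le\frac1k\sum_lf((q_l-m_l)^2)$, and the one-dimensional case applies to each coordinate.

If $f$ is concave, the integral in (6) is at most $f(\int d(m,q)\,d\mu)$. The argument of $f$ is an average of variances of $[0,1]$-valued variables, so it is at most $\frac14$. Condition (1) with $s=s'$ gives $f\le1$ on $[0,\frac14]$.

**Step 2: the Hessian at stationary points.** Let $x$ be stationary for any single-publisher objective $F$, and let $v$ be a unit vector. Evaluate $g'$, $g''$ and $f$ at $d(x,q)$. Since $\langle q-x,v\rangle^2\le k\,d(x,q)$,
$$v^\top\nabla^2F(x)v=\frac4{k^2}\int g''\,\langle q-x,v\rangle^2d\nu-\frac{2\Omega_x}k\le\frac2k\left(\int f\,|g'|\,d\nu-\Omega_x\right)\le0 .$$
The last inequality uses $f\ge0$ and (6) for $\mu_x$, whose mean is $x$.

**Step 3: from local to global.** Suppose that $x$ is stationary for $F$ but $F(y)>F(x)$ for some $y$. For small $\varepsilon>0$, the objective $F_1=F+\varepsilon K(\cdot,x)$ still has $F_1(y)>F_1(x)$. Its gradient at $x$ vanishes, and its Hessian there is negative definite by Step 2 and $g'(0)<0$. So there is a closed ball $B$ centered at $x$ such that $x$ is the unique maximizer of $F_1$ on $D\cap B$.

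Replacing $z$ by $z'$ gives an objective
$$F_2=F_1+\tfrac{2\lambda}k\langle z'-z,\cdot\rangle+\text{constant}.$$
For $z'$ close to $z$, it has a local maximizer on $D$ in the interior of $B$, and a global maximizer outside $B$. Both are stationary, so $\nabla F_2$ has at least two zeros. By Sard's theorem for the $C^1$ map $\nabla F_1$, we can choose such a $z'$ in the interior of $D$ so that $0$ is a regular value of $\nabla F_2$ on the interior.

For $F_2$, each measure $\mu_w$ has an atom at $z'$, so each mean $m_w$ lies in the interior of $D$. By (4), every convex combination of $-\nabla F_2(w)$ and $w-z'$ is a positive multiple of $w$ minus an interior point. It is therefore nonzero on the boundary, and the Brouwer degree of $-\nabla F_2$ at $0$ is one.

By Step 2 and regularity, the Jacobian of $-\nabla F_2$ is positive definite at each zero, so each zero contributes $+1$ to the degree. Hence there is exactly one zero, a contradiction. ∎

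### B.5 Proof of Proposition 2

The function $r(s)=e^s/(e^s+n-1)$ satisfies $r'=r(1-r)$ and $r''=r(1-r)(1-2r)$.

**(a)** Place the only information need, all initial documents and all opponents at $0$. Playing $\theta\mathbf1$ gives utility $r(-\beta\theta^2)-\lambda\theta^2$. Its second derivative at $\theta=1$ is
$$2\beta\,r(1-r)\big(2\beta(1-2r)-1\big)-2\lambda,\qquad r=r(-\beta)\le1/n .$$
This is positive if $n$ is large enough that $2\beta(1-2/n)>1$ and $\lambda$ is then chosen small enough.

**(b)** By reflecting coordinates, assume the corners are $0$ and $\mathbf 1$. Let $c=\frac12\mathbf1$. At a symmetric profile $(y,\dots,y)$, a publisher's own gradient is
$$\frac2k\left(\beta\frac{n-1}{n^2}+\lambda\right)(c-y),$$
so only $y=c$ can give a symmetric NE. Deviating from that profile to $c+\theta\mathbf1$ gives utility
$$\tfrac12r\big(-\beta(\theta^2+\theta)\big)+\tfrac12r\big(-\beta(\theta^2-\theta)\big)-\lambda\theta^2 .$$
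Its second derivative at $0$ is $\frac{n-1}{n^2}\big(\frac{n-2}n\beta^2-2\beta\big)-2\lambda>0$. Thus there is no symmetric NE, and Lemma 2 applies. ∎
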